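# The Limits of Online Derandomization for Covering with Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buchbinder and Naor obtain deterministic online algorithms by rounding a monotone fractional solution, which is treated as a black box. For unweighted set cover with $m$ possible constraints, known in advance, their rounding loses a factor of $O(\log(m/OPT))$. We show that this guarantee does not extend to general covering programs with box constraints. For unit costs and fractional solutions satisfying the knapsack-cover inequalities, the optimal loss of deterministic online rounding is $\Theta(\log^2 m)$. The loss is only $O(\log m)$ with randomization, or without box constraints. The lower bound uses superpolynomially many variables, and we prove that this is necessary. When $m/OPT$ and the number of constraints per variable are at most $\rho$, we prove a deterministic loss of $\Omega(\rho^{1/8})$, against $O(\log\rho)$ with randomization. Both lower bounds concern black-box rounding. Our upper bound also yields deterministic polylogarithmic-competitive algorithms for arbitrary costs, with no bound on the running time.

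*Key words:* online algorithms; covering integer programs; box constraints; rounding; derandomization; lower bounds

---

## 1. Introduction

Many online algorithms are designed in two phases. The first maintains a fractional solution to a linear program, and the second rounds it as it grows. Buchbinder and Naor [8] gave a general method for the first phase. It applies to every covering program, including programs with *box constraints*, that is, upper bounds on the variables. For the second phase they showed, in two examples, how to turn an offline pessimistic estimator into an online potential function. They cautioned that an offline derandomization need not have an online counterpart.

This paper shows that the obstruction already occurs in the box-constrained programs of [8], and determines its size.

We work in the model used for set cover in [2, 8]. A covering program with $n$ variables and $m$ constraints, or *rows*, is known in advance. An adversary announces some of the rows over time. A *rounding algorithm* is also shown a non-decreasing fractional solution, and must maintain a non-decreasing integral solution to the announced rows. Its *loss* is the worst ratio between the costs of the two solutions.

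For unweighted set cover, the rounding of [8, Section 5.1] loses $O(\log(m/OPT))$, up to an additive $O(OPT)$. Here $OPT$ is the integral optimum of the announced rows. This bound is independent of the number of variables, and it matches randomized rounding.

### 1.1 Our Results

With box constraints the plain relaxation has a large integrality gap. As usual, we therefore require the fractional solution to satisfy the knapsack-cover inequalities. Randomized rounding then loses $O(\log \ell)$, where $\ell\le m$ bounds the number of rows containing a variable. Costs are unit unless stated otherwise.

Our first lower bound shows that the factor $\log(m/OPT)$ fails exponentially. There are programs with $\ell\le\rho$ and $m/OPT\le\rho$ on which every deterministic rounding algorithm loses $\Omega(\rho^{1/8})$ (Theorem 3.1).

Our main lower bound shows that the factor $\log m$ fails as well. Every deterministic rounding algorithm loses $\Omega(\log^2m)$ (Theorem 4.1). In both theorems the algorithm knows the whole program, has unlimited time, and may buy variables of fractional value zero. The fractional solution always costs $O(OPT)$ and lies in the integer hull of each announced row.

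We then give a deterministic rounding algorithm with loss
$$O\big(\min\{\log^2 m,\ \log(md)\}\big),$$
where $d$ bounds the number of variables in a row (Theorem 5.1). Thus Theorem 4.1 is tight, and its use of superpolynomially many variables is unavoidable. We also obtain a deterministic competitive ratio of $O(\log d\cdot\min\{\log^2m,\log(md)\})$, with an additional factor of $O(\log n)$ for arbitrary costs (Theorem 5.2).

These results have two limitations. The lower bounds apply to rounding a given fractional solution, and do not exclude an $O(\log d\log m)$-competitive deterministic algorithm that chooses its own. Also, our deterministic algorithms are obtained by solving a game, and we do not claim that they are efficient.

### 1.2 Related Work

Deterministic online set cover is due to Alon et al. [2], who also proved a nearly matching lower bound. Levin [15] recently proved such a bound for randomized algorithms. Derandomizing the network algorithms of [1] has been studied for facility location [7] and for group Steiner problems [12].

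Knapsack-cover inequalities were introduced by Carr et al. [9]. Kolliopoulos and Young [14] used them to obtain an offline $O(\log m)$-approximation with box constraints. The work closest to ours is that of Gupta and Nagarajan [11], who gave a randomized $O(\log d\log \ell)$-competitive algorithm for these programs. Their rounding has since been used as a black box, for example in [13]. We know of no earlier deterministic polylogarithmic guarantee for general box-constrained programs. Nor do we know of a lower bound on rounding them beyond the $\Omega(\log m)$ integrality gap.

Several of our ideas have precedents. Placing new elements above the sampled ones in a linear order is the attack of Ben-Eliezer and Yogev [4] on random sampling. Recursive adversaries for orders appear in the quantile lower bound of Cormode and Veselý [10]. Our adversary must also defeat purchases of elements that it never presents, and it must encode its thresholds in a few fixed rows. The upper bound combines the logarithmic method [5], proactive resampling [6], and witness counting in the style of Moser and Tardos [16]. It is made deterministic by an argument of Ben-David et al. [3].

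## 2. Preliminaries

A covering program with box constraints asks to minimize $\sum_i c(i)y(i)$ over $y\in\{0,1\}^n$, subject to rows
$$\sum_{i=1}^n a(i,j)y(i)\ge1,\qquad a(i,j)\ge 0.$$
We identify $y$ with the set $Y$ of *bought* variables. We write $x(Z)=\sum_{i\in Z}x(i)$ and $\|x\|=\sum_i x(i)$, and assume $m,n,d,\ell\ge2$.

Fix a row $j$ and a set $H$ with $b=1-\sum_{i\in H}a(i,j)>0$. The *knapsack-cover inequality* for $H$ is
$$\sum_{i\notin H} f(i)x(i)\ge1,\qquad\text{where } f(i)=\min\{1,a(i,j)/b\}.\tag{1}$$
We say that $x\in[0,1]^n$ *supports* a row if it dominates a convex combination of 0/1 solutions of the row. In that case $x$ satisfies (1) for every $H$.

In each round of the *rounding game*, the adversary increases $x\in[0,1]^n$ and announces zero or more new rows. The vector $x$ must satisfy all knapsack-cover inequalities of these rows. The algorithm then enlarges $Y$ so that it satisfies them. It has loss $\lambda$ if $Y$ always costs at most $\lambda$ times as much as $x$. For upper bounds we may skip empty rounds and split the others, so that there are at most $m$ rounds, with one row each.

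**LEMMA 2.1** (cf. [3]). *Suppose that a randomized algorithm has loss at most $\lambda$ with positive probability against every deterministic adversary that sees its purchases. Then some deterministic algorithm has loss at most $\lambda$.*

PROOF. The game has perfect information and bounded length. By backward induction, one player has a winning strategy. A winning strategy of the adversary would defeat the randomized algorithm with probability one. □

For each row, fix an order of its variables by non-increasing coefficient. A *prefix* is an initial segment of this order. *Greedy repair* buys unbought variables in this order until the row is satisfied.

**LEMMA 2.2** *Let $A\subseteq Y$, and let $x(i)\le1/4$ for $i\notin A$. Suppose that $Y$ violates a row for which $x$ satisfies (1) with $H=A$. If greedy repair buys $k$ variables, then some prefix $Q$ satisfies*
$$x(Q\setminus Y)\ \ge\ \frac{k+1+|Q\cap(Y\setminus A)|}{4}\ \ge\ \frac12 .$$

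PROOF. By (1) the row is satisfiable, so $k$ is defined. Let $Y'$ be $Y$ together with the first $k-1$ greedy variables, and let $Z=Y'\setminus A$. Since $Y'$ violates the row, $\sum_{i\in Z}f(i)<1$. The sets $Q_u=\{i:f(i)\ge u\}$, for $0<u\le1$, are prefixes, and
$$\int_0^1x(Q_u\setminus A)\,du\ \ge\ 1\ >\ \int_0^1\frac{|Q_u\cap Z|+1}{2}\,du .$$
Hence some prefix $Q$ has $x(Q\setminus A)\ge(|Q\cap Z|+1)/2$. Subtracting $x(Q\cap Z)\le|Q\cap Z|/4$ gives $x(Q\setminus Y')\ge(|Q\cap Z|+2)/4$.

In particular $Q$ contains a variable outside $Y'$, so it contains the first $k-1$ greedy variables. Thus $|Q\cap Z|=|Q\cap(Y\setminus A)|+k-1$. □

The following two baselines are essentially known [2, 8, 11]. We include proofs for comparison with the lower bounds.

**LEMMA 2.3** *For unit costs:*

1. *Against a fixed input, randomized rounding has expected loss $O(\log\ell)$.*
2. *Suppose that variables may be bought repeatedly, and that coefficients are capped at 1. Then solutions $x$ satisfying the announced rows can be rounded deterministically with loss $O(\log m)$.*

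PROOF. We use $e^{-u}\le1-u/2$ for $u\in[0,1]$.

*Proof of (1):* Let $\alpha=4+2\ln\ell$. Buy $i$ once $\alpha x(i)$ reaches an independent uniform threshold in $[0,1]$, and repair violated rows greedily. Apply (1) with $H=\{i:x(i)\ge1/\alpha\}$. The exponential moment bound shows that a row needs repair with probability at most $e^{1-\alpha/2}\le1/\ell$. By Lemma 2.2, a repair costs at most four times the fractional weight of the row's variables. The expected total is at most $(\alpha+4)\|x\|$.

*Proof of (2):* Let $\alpha=2+2\ln 4m$. When $x(i)$ grows by $u$, buy a Poisson number of copies of $i$ with mean $\alpha u$. Against any adversary, the quantities
$$\exp\Big(\sum_i a(i,j)\big(\alpha x(i)/2-y(i)\big)\Big)\quad(1\le j\le m),\qquad \exp\big(\|y\|-2\alpha\|x\|\big)$$
are supermartingales. By Ville's inequality, with probability at least $3/4-e^{-2}$ all announced rows are satisfied and $\|y\|\le2\alpha\|x\|+2$ throughout. Since $\|x\|\ge1$ after the first row, Lemma 2.1 applies. □

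## 3. A Polynomial Lower Bound for Sparse Programs

In this section we first show how box constraints let an adversary choose a threshold after the rows have been fixed. We then use this device to prove our first lower bound.

### 3.1 Encoding Thresholds by Box Constraints

A *test* consists of a set $V$ of ordinary variables, a disjoint set $\Sigma$ of variables called *selectors*, and a distribution over pairs of functions
$$\mathrm{key}:V\to\mathbb R\cup\{-\infty\},\qquad\theta:\Sigma\to\mathbb R .$$
The *target* of a selector $\sigma$ is the random set $G(\sigma)=\{v\in V:\mathrm{key}(v)\ge\theta(\sigma)\}$.

**LEMMA 3.1** *Fix a test, positive integers $K,q$, and $p\in(0,1]$. There are $O(K^2p^{-1}\log|V\cup\Sigma|)$ rows on $V\cup\Sigma$ with the following property. Suppose that $\sigma\in\Sigma$, $X\subseteq V$ and $Y\subseteq V\cup\Sigma$ satisfy $|X|,|Y|\le K$ and*
$$\Pr\big[\,G(\sigma)\cap Y=\emptyset\ \text{ and }\ |G(\sigma)\cap X|\ge q\,\big]\ge p .\tag{2}$$
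*Then one of the rows is violated by $Y$, and is supported by every $x$ with $x(\sigma)=1$ and $x(v)\ge1/q$ for all $v\in X$.*

PROOF. We generate a random row. Draw $(\mathrm{key},\theta)$ and list their distinct finite values in decreasing order. Give the $h$th value the *size* $(|V|+1)^{-h}$, and give $-\infty$ size zero. The coefficient of $v\in V$ is the size of its key. Switch on each selector independently with probability $1/(2K)$. If $\sigma$ is on, its coefficient is $1-b_\sigma$, where $b_\sigma$ is the size of $\theta(\sigma)$. Otherwise its coefficient is zero.

Fix a triple $(\sigma,X,Y)$ satisfying (2). With probability at least $p/(4K)$, the event in (2) occurs, $\sigma$ is on, and all other selectors in $Y$ are off. Then $Y$ contributes at most
$$1-b_\sigma+|V|\cdot\frac{b_\sigma}{|V|+1}<1 .$$
On the other hand, $\{\sigma,v\}$ satisfies the row for at least $q$ variables $v\in X$, and $x$ dominates the average of $q$ such pairs.

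There are at most $(|V\cup\Sigma|+1)^{2K+1}$ triples. By a union bound, the stated number of independent rows serves all of them with positive probability. □

The box constraint is essential here, since two copies of $\sigma$ would satisfy the row.

In both constructions, the rows of every test are fixed by Lemma 3.1 before the game starts. To *run* a test with $\sigma$, the adversary sets $x(\sigma)=1$ and announces all rows of the test that $x$ supports. To *pad by $k$*, we add $k$ new variables, each with its own row $y(i)\ge1$. The adversary sets these variables to 1 and announces their rows at the start, so that $OPT\ge k$.

### 3.2 The Construction

Let $R$ be even and $N=R^{R+1}$. A *site* is a vector $s=(s_0,\dots,s_R)\in[R]^{R+1}$. Sites are ordered lexicographically, with $s_R$ most significant. We use three kinds of sets of sites.

- For $1\le u\le R+1$, a *$u$-block* is a maximal set of sites that agree in coordinates $u,\dots,R$.
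- For $1\le u\le R$, a *$u$-line* is a set of $R$ sites that differ only in coordinate $u$.
- For $1\le u\le R$, a *$u$-plane* is a set of $R^2$ sites that differ only in coordinates $0$ and $u$. It consists of $R$ $u$-lines.

There are $N$ lines and $N/R$ planes in total. A $u$-line lies in one $(u+1)$-block and meets each $u$-block inside it once.

During the game the adversary fixes a bit $z(s,u)$, called a *mark*, for each site $s$ and each $u\in[R]$. The *$u$-state* of $s$ is the list of marks $z(s',u)$ of the earlier sites $s'$ on its $u$-line. The *name* of a $u$-line is the table of the $u'$-states of its sites, for all $u'>u$.

**Variables.** An ordinary variable at site $s$ consists of a claimed $u$-state of $s$ and a claimed name of its $u$-line, for each $u\in[R]$. We include all such tuples that are consistent in the following sense: for $u<u'$, the entry for $(s,u')$ in the claimed name of the $u$-line equals the claimed $u'$-state. A site has $2^{O(R^4)}$ variables. Its *true variable* is the one whose claims all turn out to be correct.

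Each $u$-plane has one selector for each assignment of the marks $z(\cdot,u)$ to its sites.

**Tests.** Each $u$-line has a test, whose variables are those at its sites and the selectors of its $u$-plane. Declare each possible name of the line *open* independently with probability $1/(2R)$. A variable whose claimed name for the line is not open has key $-\infty$. Otherwise, if its claimed $u$-state is $(z_1,\dots,z_{r-1})$, its key is
$$\sum_{h<r}z_h2^{-h}+2^{-r}.$$
A selector that gives the line the marks $(z_1,\dots,z_R)$ has threshold $\sum_{h\le R}z_h2^{-h}+2^{-R-1}$.

Apply Lemma 3.1 to each test with $K=R$, $q=R/2$ and $p=1/(4R)$. Finally, pad by $N/R$.

**The adversary.** It visits the sites in order, and does the following at site $s$.

1. Raise the true variable of $s$ to $2/R$.
2. For $u=1,\dots,R$, in this order:
   - (a) If $s$ is last in its $u$-block, fix the marks $z(\cdot,u)$ on that block. A site gets mark 1 exactly if some variable at that site has been bought.
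   - (b) If $s$ is also last in its $(u+1)$-block, run the tests of all $u$-lines in that block, using the selectors given by the actual marks.

The algorithm responds after each action. Step 1 is well defined, because the states of $s$ and the names of its lines involve only marks of blocks that have already ended.

**THEOREM 3.1** *For every sufficiently large $\rho$ there is a unit-cost program with $\ell\le\rho$ on which every deterministic rounding algorithm has loss $\Omega(\rho^{1/8})$. The adversary maintains $m/OPT\le\rho$ and $\|x\|\le4\,OPT$, and $x$ supports every announced row.*

PROOF. Consider a bought variable at a site $s$ of a $u$-line. Call it *late* for the line if it was bought after $z(s,u)$ was fixed, but no later than the response to the line's test. Call it *forged* for the line if its claimed name for the line is correct but its claimed $u$-state is wrong. We prove two claims.

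1. A variable is late for at most one line, and forged for at most one line.
2. After the response to its test, every line has a late variable, a forged variable, or at least $R/2$ bought variables in its test.

Each variable belongs to at most $R$ tests, so the third alternative holds for at most $2|Y|$ lines. The claims therefore give $N\le4|Y|$. On the other hand,
$$\|x\|\le \frac{2N}R+\frac NR+\frac NR=\frac{4N}R,$$
so the loss is at least $R/16$. Each test has $O(R^7)$ rows and $OPT\ge N/R$. Thus both $\ell$ and $m/OPT$ are $O(R^8)$, and the theorem follows.

*Proof of (1):* The test of the $u$-line through $s$ is answered before $z(s,u+1)$ is fixed. Hence the periods in which a purchase at $s$ is late are disjoint for different $u$. Also, if a variable claims the correct name for its $u$-line, then by consistency it claims the correct $u'$-state for all $u'>u$. So it cannot be forged for two lines.

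*Proof of (2):* Suppose that none of the alternatives holds. With probability at least $\frac1{2R}\cdot\frac34$, the correct name is open and no wrong name claimed by a bought variable is open. Assume that this happens.

Consider a variable at the $r$th site of the line with the correct name and state. By the formulas for the key and threshold, it is in the target exactly when $z_r=0$. Every bought variable of finite key has the correct state, since it is not forged. Its site has mark 1, since it is not late. Thus no bought variable is in the target.

Fewer than $R/2$ sites have mark 1, so at least $R/2$ true variables are in the target. Lemma 3.1, with $X$ the true variables of the line, gives an announced row that the algorithm violates. This is a contradiction. □

By Lemma 2.3, here $OPT=O(\log\rho)\|x\|$. So an additive $O(OPT)$ term, as allowed in [8], does not affect the bound. Playing on sufficiently many disjoint copies also makes $n$ polynomial in $m$, without changing $\rho$.

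## 4. A Tight Lower Bound in the Number of Constraints

The previous construction has more than $R^R$ rows, so its loss does not exceed $\log m$ by more than a constant factor. In this section we obtain loss $\Omega(R)$ with only $2^{O(\sqrt R)}$ rows.

Let $\kappa\ge2$ be even, and set
$$R=\kappa^2,\qquad T=2R\cdot3^\kappa,\qquad B=4T^3 .$$
The game has $T$ steps. The $T/(2R)$ multiples of $R$ in $(T/2,T]$ are called *deadlines*.

**Variables.** A *notice of step $r$* is an integer triple $(r,s,\tau)$ with $1\le s\le T$ and $0\le\tau\le\min\{s,r-1\}$. Its *span* $\delta$ and its *interval* $[g,h)$ are defined by
$$\delta=\max\{r,s\}-\tau,\qquad g=2\tau-s,\qquad h=2r-g .$$
These definitions give
$$\tau-\delta\le g\le s<h\le\tau+3\delta,\qquad r<h .\tag{3}$$

Consider the following rooted tree of depth $T$. A node of depth $r-1$ has one child for each pair $(\nu,\Pi)$, where $\nu\in[T]$ and $\Pi$ is a set of notices of step $r$. We say that the child *carries* the notices in $\Pi$. A path from the root carries at most $T^3$ notices.

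The non-root nodes are the ordinary variables. Each node whose depth is a deadline also has a selector of its own. There are $2^{O(T^3)}$ variables.

**Tests.** Each deadline $t$ has a test on all ordinary variables and the selectors of depth $t$. Put $p_s=\kappa/(t-s)$ for $1\le s\le t-R$, and $p_s=0$ for all other integers $s$. Then
$$p_s\le\tfrac12,\qquad\sum_sp_s\ge\kappa\ln(t/R)\ge R .\tag{4}$$
The test makes two kinds of independent choices.

- Each depth $s$ is *chosen* with probability $p_s$.
- Each node of depth $r$, for $1\le r\le t-R$, is *open* with probability $(t-r)/(t-r+1)$.

A node is *reachable* if it and all its non-root ancestors are open. A notice $(r,s,\tau)$ is *short* for $t$ if $6\delta\le t-\tau$, and *long* otherwise. It is *active* if it is short and depth $s$ is chosen.

A node $w$ of depth $s$ has key $-\infty$ unless $s$ is chosen and $w$ is reachable. In that case
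$$\mathrm{key}(w)=\tfrac12B^{-s}+\sum B^{-g},$$
where the sum is over the active notices on the path to $w$ whose intervals have $h\le s$. The threshold of the selector of a node is $\sum B^{-g}$, summed over all active notices on the path to that node.

Apply Lemma 3.1 with $K=T$, $q=R/4$ and $p=1/(2T^3)$, and pad by $T/R$. The program has $O(T^9)$ rows.

**The adversary.** It walks down a path $v_0,v_1,\dots,v_T$ from the root. The padding round is step 0. It stops if the algorithm ever owns $T$ variables. Step $r$ is as follows.

1. For each node $w$ bought in step $r-1$, form the notice $(r,s,\tau)$. Here $s$ is the depth of $w$, and $v_\tau$ is the last of $v_0,\dots,v_{r-1}$ on the path to $w$. Let $\Pi$ be the set of these notices.
2. Choose $\nu$ so that the subtree of the child $(\nu,\Pi)$ of $v_{r-1}$ contains no bought node. Call this child $v_r$, and set $x(v_r)=4/R$.
3. If $r$ is a deadline, run its test with the selector of $v_r$.

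The choice of $\nu$ is possible because fewer than $T$ variables have been bought. It ensures that $v_\tau$ remains the last node shared by the path to $w$ and the adversary's path. For the analysis, nodes bought in step $T$ receive notices in the same way, with $r=T+1$.

**THEOREM 4.1** *For every sufficiently large $m$ there is a unit-cost program with at most $m$ rows and at most $2^m$ variables on which every deterministic rounding algorithm has loss $\Omega(\log^2m)$. The adversary maintains $\|x\|\le6\,OPT$, and $x$ supports every announced row.*

PROOF. We always have $\|x\|\le 4T/R+T/(2R)+T/R\le6T/R$, and $OPT\ge T/R$. If the adversary stops early, the loss is at least $R/6$. Assume that it does not.

Call a node *relevant* to deadline $t$ if it is bought by the end of step $t$ and has depth at most $t-R$. Let its notice be $(r,s,\tau)$, and put $D=t-\tau$, so that $D\ge R$. Its *charge* is
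$$\varphi_t(w)=\begin{cases}\dfrac1D&\text{if the notice is long for }t,\\[2mm]\dfrac1{\kappa D}+\dfrac\delta{D^2}&\text{if the notice is short for }t.\end{cases}$$
All other nodes have charge zero. We prove four claims, where $G$ denotes the target of the selector of $v_t$.

1. If $v_s$ has finite key, and $s$ lies in the interval of no active notice on the path to $v_t$, then $v_s\in G$.
2. A relevant node with a short notice is never in $G$.
3. For every deadline $t$, $\sum_w\varphi_t(w)\ge1/64$.
4. For every node $w$, $\sum_t\varphi_t(w)\le6/R$.

Claims (3) and (4) give $6|Y|/R\ge T/(128R)$, that is, $|Y|\ge T/768$. The loss is therefore $\Omega(R)=\Omega(\kappa^2)$. Take the largest even $\kappa$ for which the bound $O(T^9)$ on the number of rows is at most $m$. Then $\kappa=\Theta(\log m)$, which proves the theorem.

*Proof of (1):* Each active notice on the path has $h\le s$ or $g>s$. Those of the first kind lie on the path to $v_s$, since $r<h$, and so they are counted in its key. Those of the second kind add at most $T^3B^{-s-1}<B^{-s}/2$ to the threshold.

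*Proof of (2):* Let $w$ have the short notice $(r,s,\tau)$, with interval $[g,h)$. We may assume that its key is finite, so the notice is active. Since $r\le\tau+\delta\le t$, the notice lies on the path to $v_t$.

Let $C$ be the contribution to the threshold of the notices of steps at most $\tau$. As $r>\tau$, the threshold is at least $C+B^{-g}$.

The paths to $w$ and to $v_t$ agree up to depth $\tau$, so notices of these steps contribute at most $C$ to $\mathrm{key}(w)$. Any other notice counted in the key has step $r'\ge\tau+1$ and interval $[g',h')$ with $h'\le s$. Hence
$$g'=2r'-h'\ge2\tau+2-s=g+2 .$$
Using $g\le s$, we get
$$\mathrm{key}(w)\le C+T^3B^{-g-2}+\tfrac12B^{-g}<C+B^{-g}.$$

*Proof of (3):* Suppose that the total charge is below $1/64$. Fix the adversary's path and the set $Y$ at the end of step $t$. We verify (2) for a fresh draw of the test, with $X=\{v_1,\dots,v_t\}$.

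The nodes $v_1,\dots,v_{t-R}$ are all open with probability $R/t\ge1/T$, by a telescoping product. Condition on this. A relevant node with notice $(r,s,\tau)$ is now reachable with probability
$$\prod_{u=\tau+1}^{s}\frac{t-u}{t-u+1}=\frac{t-s}{D}.$$
Let $J$ be the set of depths of the reachable relevant nodes with long notices. Then
$$E\Big[\sum_{s\in J}p_s\Big]\le\sum_{w\text{ long}}\frac\kappa D\le\frac\kappa{64}.$$
So with probability at least $1/2$ we have $\sum_{s\in J}p_s\le\kappa/32$. Fix any such outcome for the open nodes. Since $p_s\le1/2$, the probability that no depth in $J$ is chosen is at least $e^{-\kappa/16}\ge1/T$. Condition on this too. Together with claim (2), it gives $G\cap Y=\emptyset$.

By claim (1), $|G\cap X|$ is at least the number of chosen depths, minus the number of chosen depths in intervals of active notices on the path. By (4), the first number has conditional expectation at least $R-\kappa/32$.

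Every active notice on the path is the short notice of a relevant node $w$. By (3), its interval contains at most $4\delta$ integers, including its own depth $s$. Each such integer $s'$ has $t-s'\ge D/2$, so $p_{s'}\le2\kappa/D$. The notice is active only if $s$ is chosen. Its expected contribution to the second number is thus at most
$$\frac{2\kappa}D\Big(1+4\delta\cdot\frac{2\kappa}D\Big)\le16R\,\varphi_t(w).$$
The conditioning on $J$ can only decrease this contribution. Hence
$$E\,|G\cap X|\ge R-\kappa/32-R/4\ge R/2 .$$
As $|G\cap X|\le T$, we have $|G\cap X|\ge R/4$ with conditional probability at least $R/(4T)\ge1/T$.

Multiplying the four probabilities proves (2) with $p=1/(2T^3)$. By Lemma 3.1, $Y$ violates an announced row, which is a contradiction.

*Proof of (4):* As $t$ ranges over the deadlines to which $w$ is relevant, the values of $D$ lie in $[R,T]$ and are spaced $R$ apart. We bound each sum by its first term plus $1/R$ times an integral.

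If the notice is long, then $D<6\delta$. Also $r\le t+1$ gives $\delta\le D+1\le2D$. The long charges therefore sum to at most $(1+\ln12)/R\le3.5/R$. For the short charges,
$$\sum_t\frac1{\kappa D}\le\frac{1+\ln(T/R)}{\kappa R}\le\frac2R,\qquad\sum_{t:\,D\ge6\delta}\frac\delta{D^2}\le\frac1{6R}+\frac1{6R}.$$
The total is below $6/R$. □

**Discussion.** The choice $p_s=\kappa/(t-s)$ explains the square. A test contains about $\kappa$ path nodes at each of $\log T$ distance scales, so each node needs fractional value only about $1/(\kappa\log T)$. Suppose that the algorithm buys a small constant fraction of the nodes. Purchases with short notices are pushed below the threshold. Purchases with long notices must be avoided by chance, which at a typical deadline has probability $e^{-O(\kappa)}$. With $\mathrm{poly}(T)$ rows we can therefore afford $\kappa=\Theta(\log T)$.

## 5. A Matching Rounding Algorithm

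In this section we describe a randomized algorithm that withstands an adaptive adversary, and then apply Lemma 2.1. For later use we strengthen the adversary in two ways. It may multiply the coefficients of a row by any positive number when announcing it. Also, $x$ need satisfy (1) only for the set $A$ defined below.

Let $L=\lfloor\log_2m\rfloor+1$ and $\alpha=128L$. For a round $t\le m$, let $t^-$ be $t$ with its lowest non-zero binary digit cleared.

Round $t$ creates a *batch*, consisting of a weight vector $z_t$, a sample $S_t$, and an initially empty set $E_t$ of *expired* variables. A batch is *current* until it is discarded. Round $t$ is as follows.

1. Buy $A=\{i:x(i)\ge1/\alpha\}$. Discard all batches $b$ with $t^-<b<t$.
2. Set $z_t(i)=0$ for $i\in Y$. For $i\notin Y$, set
$$z_t(i)=x(i)-\sum_{b<t\text{ current},\ i\notin E_b}z_b(i).$$
Put each $i$ in $S_t$ independently with probability $\alpha z_t(i)$, and buy $S_t$.
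3. If the new row is violated, the round *fails*. Take a prefix $Q$ from Lemma 2.2, add $Q$ to $E_b$ for every current batch $b$, and repair the row greedily.

Right after step 2, the unexpired weight of an unbought variable $i$ in the current batches equals $x(i)$. It can only decrease until the next execution of step 2. Hence $0\le\alpha z_t(i)\le1$. The batches current in round $t$ are $t,t^-,(t^-)^-,\dots$, so there are at most $L$ of them.

We also use a *second version*, with $t^-=t-1$ and $\alpha=128\lceil\log_2 2md\rceil$. It never discards a batch.

**THEOREM 5.1** *For unit costs there is a deterministic rounding algorithm with loss $O(\min\{\log^2m,\log(md)\})$, even against the strengthened adversary.*

PROOF. In a failed round $u$, let
$$w_u=\sum_{b\text{ current}}z_b(Q\setminus E_b)$$
be the weight that expires. In other rounds let $w_u=0$. In a failed round, $w_u\ge x(Q\setminus Y)\ge1/2$, where $Y$ is taken before the repair.

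At the end of round $t$, put $W=\sum_{u\le t}w_u$ and $M=\sum_{b\le t}|S_b\cap E_b|$. We prove three claims.

1. $\sum_{b\le t}\|z_b\|\le L(\|x\|+W)$. In the second version the factor $L$ can be omitted.
2. $M\le\alpha\|x\|+4W$.
3. Against any adversary, with probability at least $0.98$, we have $M\ge\alpha W/8$ in all rounds.

Since $\alpha\ge128$, claims (2) and (3) give $W\le11\|x\|$. Step 1 buys at most $\alpha\|x\|$ variables in total. The repairs buy at most $4W$, by Lemma 2.2.

The process $\exp(\sum_b|S_b|-2\alpha\sum_b\|z_b\|)$ is a supermartingale. So with probability at least $1-e^{-2}$, the samples have total size at most $2\alpha\sum_b\|z_b\|+2$ throughout. Also $\|x\|\ge1/\alpha$ once a row has been announced. By claim (1), with probability above $0.8$ the loss is $O(\alpha L)$ in the first version and $O(\alpha)$ in the second. Lemma 2.1 completes the proof.

*Proof of (1):* Let $x^b$ be the fractional solution in round $b$, with $x^0=0$ and $w_0=0$. The batches kept in step 1 of round $b$ are those that were current in round $b^-$. At that time they held all the weight of the unbought variables. Therefore
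$$\|z_b\|\le\|x^b-x^{b^-}\|+\sum_{b^-\le u<b}w_u .$$
In the first version, the intervals $(b^-,b]$ have at most $L$ different lengths, and intervals of equal length are disjoint. In the second version, all of them are disjoint. Summing over $b$ gives the claim.

*Proof of (2):* A variable belongs to at most one sample $S_b$, and it enters $E_b$ at most once. At that moment it lies in $A$ or in $Q\cap(Y\setminus A)$. The first case accounts for at most $\alpha\|x\|$ variables overall. By Lemma 2.2, the second accounts for at most $4w_u$ variables in round $u$.

*Proof of (3):* Suppose that for each batch we specify a set $P_b$ after $z_b$ is known but before $S_b$ is drawn. Put $U=\sum_bz_b(P_b)$ and $Z=\sum_b|S_b\cap P_b|$. Conditioning batch by batch gives $E[\exp(\alpha U/2-Z)]\le1$. Hence, for every $\gamma>0$,
$$\Pr[\,U\ge\gamma\ \text{ and }\ Z\le\alpha U/4\,]\le e^{-\alpha\gamma/4}.\tag{5}$$

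Consider the first version, and let $\eta=1/(4L)$. A *witness* is a list of entries $(u,j,k)$ with increasing rounds $u$. Here $j$ is a row, and $k$ is a vector of non-negative integers, indexed by the batches current in round $u$, with sum at least $L$. The *size* $K$ of the witness is the total of these sums.

There are at most $m^22^{h+L}\le16^h$ entries with sum $h\ge L$. Summing over the compositions of $K$, there are at most $32^K$ witnesses of size $K$.

A fixed witness specifies $P_b$ as follows. Start with the empty set, and go through the entries $(u,j,k)$ for which $b$ is current in round $u$. For each, add the shortest prefix of row $j$ that increases $z_b(P_b)$ by at least $\eta k_b$, if one exists. This depends only on $z_b$ and the witness, since rescaling a row does not change its order.

Apply (5) with $\gamma=\eta K$. Except with probability $\sum_{K\ge1}32^Ke^{-8K}<0.02$, every non-empty witness with $U\ge\eta K$ has $Z>\alpha U/4$.

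Now take the witness that lists the actual failures up to round $t$, with $k_b=\lfloor z_b(Q\setminus E_b)/\eta\rfloor$. Each entry satisfies
$$\eta\sum_bk_b\ \ge\ w_u-\tfrac14\ \ge\ \tfrac12w_u\ \ge\ \tfrac14 .$$
So this is a valid witness, and $\eta K\ge W/2$.

We check by induction over the entries that $P_b\subseteq E_b$. If this holds before an entry, then $z_b(Q\setminus P_b)\ge z_b(Q\setminus E_b)\ge\eta k_b$. Thus the required prefix exists and is contained in $Q$. It follows that $U\ge\eta K$, and
$$M\ge Z\ge\alpha U/4\ge\alpha W/8 .$$

In the second version, a witness lists $F$ triples, each consisting of a round, a row and a non-empty prefix. There are at most $(m^2d)^F$ such lists. Let $P_b$ be the union of the prefixes listed for rounds $u\ge b$, and apply (5) with $\gamma=F/2$. The total error probability is at most $\sum_{F\ge1}(m^2d)^Fe^{-\alpha F/8}<0.02$. For the actual failures, $P_b=E_b$ and $U=W\ge F/2$. Hence $M\ge\alpha W/4$. □

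### 5.1 Deterministic Competitive Algorithms

We use the following result of Gupta and Nagarajan [11], which sharpens the $O(\log n)$ bound of [8]. Online fractional covering with non-negative coefficients and at most $d$ variables per constraint has a deterministic $O(\log d)$-competitive algorithm.

**THEOREM 5.2** *Let $\lambda=\min\{\log^2m,\log(md)\}$. Covering integer programs with box constraints, whose possible rows are known in advance, have a deterministic online algorithm with competitive ratio $O(\lambda\log d)$ for unit costs, and $O(\lambda\log d\log n)$ for arbitrary costs.*

PROOF. Give all knapsack-cover inequalities of each announced row to the fractional algorithm, and truncate its solution at 1. The result costs $O(\log d)\,OPT$.

Truncation preserves (1). To see this, fix $H$ with residual demand $b$, and let $H'$ be $H$ together with the truncated variables. If $H'$ satisfies the row, then the variables of $H'\setminus H$ alone give (1). Otherwise let $b'>0$ be its residual demand. In $\sum_{i\notin H}\min\{a(i,j),b\}x(i)$, the variables of $H'\setminus H$ contribute $b-b'$. The others contribute at least $b'$, by the inequality for $H'$. The unit-cost bound now follows from Theorem 5.1.

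For arbitrary costs, buy the variables of cost zero. Divide the rest into classes with costs in $[2^h,2^{h+1})$, and keep one copy of the algorithm of Theorem 5.1 for each class.

Let $C$ be the current cost of $x$. Obtain $\tilde x$ by raising to 1 every variable of cost at most $C/n$. This vector is non-decreasing and costs at most $2C$. Put $\Gamma=\lceil\log_22n\rceil+1$, and buy $A=\{i:\tilde x(i)\ge1/(2\Gamma\alpha)\}$.

Suppose that $A$ leaves a residual demand $b>0$ in the new row, and consider (1) for $\tilde x$ and $H=A$. Variables of cost above $2C$ contribute at most $1/2$. The other variables outside $A$ lie in at most $\Gamma$ classes, so some class $I$ contributes at least $1/(2\Gamma)$.

Give the algorithm of class $I$ the vector $\min\{1,2\Gamma\tilde x\}$ and the row, both restricted to $I$, with demand $b+\sum_{i\in A\cap I}a(i,j)$. This is a legal move of the strengthened adversary, and the response together with $A$ satisfies the original row. Summing over the classes, the total cost is $O(\Gamma\lambda C)$. □

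## 6. Conclusions and Further Questions

For unit costs, box constraints raise the loss of deterministic online rounding from $O(\log m)$ to $\Theta(\log^2m)$. They also rule out any polylogarithmic bound in terms of $m/OPT$ or column sparsity alone. Thus no potential function extends the black-box guarantee of [8] to all the programs handled by its fractional schemes.

Three questions remain. The first is whether a deterministic algorithm that controls both phases can be $O(\log d\log m)$-competitive for all $d$. Theorem 5.2 gives this for unit costs when $d$ is polynomial in $m$. The second is whether the extra factor for arbitrary costs is necessary. The third is whether Theorem 5.1 can be achieved in deterministic polynomial time.
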